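# Pricing Bermudan options in estimated models with i.i.d. returns: optimal rates uniformly in the number of exercise dates

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a Bermudan option with $T$ exercise dates whose payoffs are Lipschitz continuous in the log prices of $d$ assets. The log returns are i.i.d. Their unknown distribution satisfies the martingale condition, a nondegeneracy condition and an exponential moment condition at a scale $b$. Given $N$ observations from this distribution, we estimate it by a reweighted empirical distribution and apply regression based Monte Carlo to paths of the estimated model. With sufficiently many paths, the error of the price is at most of order $b\sqrt{T\log N/N}$. A hedged modification, which uses the constants in the assumptions, removes the logarithm, and we prove a matching minimax lower bound. For returns of size $T^{-1/2}$, as in the Black-Scholes model, the optimal rate is therefore $N^{-1/2}$, uniformly in $T$. No parametric form or smoothness of the distribution is required.

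*AMS classification:* Primary 62G05, 65C05; secondary 60G40, 91G60.

*Key words and phrases:* American options, estimated models, hedging error, minimax rate of convergence, regression based Monte Carlo methods.

## 1 Introduction

The subject of this article is the valuation of a Bermudan option when the distribution of the returns must be learned from data. The lifetime of the option is divided into $T$ periods, and the logarithms of the discounted prices of $d$ assets form a random walk $X_0=x_0,X_1,\dots,X_T$ with increment distribution $\mu$. If $f_t$ is the discounted payoff at date $t$, the price is

$$V_0=V(\mu)=\sup_\tau \mathbf E f_\tau(X_\tau),$$

where $\tau$ runs over the stopping times with values in $\{0,\dots,T\}$. For a distribution $\nu$ on $\mathbb R^d$, let $m_\nu$ be its mean, $\nu[g]=\int g\,d\nu$ and $P_\nu g(x)=\int g(x+z)\,\nu(dz)$. Then $V(\nu)=v_0^\nu(x_0)$, where

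$$v_T^\nu=f_T,\qquad v_t^\nu=\max\{f_t,P_\nu v_{t+1}^\nu\},\tag{1}$$

and it is optimal to stop as soon as $v^\nu_t$ and $f_t$ agree at the current state (cf. Chapter 8 in Glasserman (2004)).

Regression based Monte Carlo methods replace the continuation values $P_\nu v^\nu_{t+1}$ by least squares fits to simulated paths. They go back to Carrière (1996), Tsitsiklis and Van Roy (1999) and Longstaff and Schwartz (2001). Error bounds for a known model can be found in Egloff (2005) and Zanger (2020). Fromkorth and Kohler (2012) proved consistency when the paths come from a Black-Scholes, GARCH or Merton model with estimated parameters. They keep $T$ fixed, take bounded Lipschitz payoffs, and assume that the parametric family is correct and that the estimates converge sufficiently fast. Their theorems give no rate.

We drop the parametric family and ask how accurately $V_0$ can be determined from $N$ observed returns. Earlier work offers two approaches.

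The first is to couple the two models, as in the theory of adapted Wasserstein distances (Backhoff-Veraguas et al. (2020), Backhoff et al. (2022)). For $L$-Lipschitz payoffs this gives

$$|V(\nu)-V(\mu)|\le L\big(\sqrt T\,W_2(\mu,\nu)+T|m_\nu-m_\mu|\big),$$

where $W_p$ denotes the Wasserstein distance. But if $\mu$ is normal with covariance $I/T$ and $\nu$ has $N$ atoms, then $\sqrt T\,W_2(\mu,\nu)$ is at least of order $N^{-1/d}$.

The second is to use a separate sample for each date. Milz and Shapiro (2025) prove central limit theorems for this method in stochastic control with a fixed horizon. Jin, Kesselheim, Ma and Singla (2024) show that for stopping a sequence of independent bounded rewards, the required sample size per date does not grow with $T$. In terms of the total number of observations their rate is $\sqrt{T/N}$.

We also mention Kohler and Walk (2013), who obtain consistency without rates for stationary and ergodic returns. Sampling errors in time-discretized control problems are the topic of a recent preprint by Javeed and Milz (2026), with which we have not been able to make a detailed comparison.

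Our main result is that, for Lipschitz payoffs and under conditions (A1)–(A3) below, the minimax error is of order $\min\{1,b\sqrt{T/N}\}$, where $b$ measures the size of a single return. For $b$ of order $T^{-1/2}$ this is $N^{-1/2}$. The exponent does not depend on $d$, the constant does not depend on $T$, and $N$ may be much smaller than $T$. To our knowledge such a bound is new, even up to logarithmic factors. The reason behind it is that two martingale models agree on the expected gains of every hedging strategy. Only the part of the option which cannot be hedged is exposed to the estimation error, and we show that this part is small.

The results concern the price in models with i.i.d. returns, and the observations are assumed to come from the pricing distribution $\mu$. The Black-Scholes and Merton models are covered, but GARCH models are not.

Several ingredients are borrowed. Reweighting observed returns to obtain a martingale is due to Stutzer (1996) and was applied to American options by Alcock and Carmichael (2008). Our weights are those of the control variate method (Chapter 4 in Glasserman (2004)). Hedging inside a regression based method was proposed by Potters, Bouchaud and Sestovic (2001), and discrete hedging errors of European options are studied in Gobet and Temam (2001). In the proofs we smooth a supersolution as in Krylov (2000) and use an energy estimate of the kind found in El Karoui et al. (1997). Bounding a price by a pathwise maximum follows Rogers (2002) and Haugh and Kogan (2004), and Jin et al. (2024) also control sampling errors by the maximum of a martingale.

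Section 2 defines the estimates and Section 3 states the results. Examples follow in Section 4, and Section 5 contains the proofs.

## 2 Definition of the estimates

Let $h(z)=(e^{z^{(1)}}-1,\dots,e^{z^{(d)}}-1)^\top$. The discounted prices are martingales if and only if $\mu[h]=0$. We observe independent $Z_1,\dots,Z_N$ with distribution $\mu$. Let $\mu_N$ be their empirical distribution, and put

$$\bar h=\mu_N[h],\qquad \hat S=\mu_N[(h-\bar h)(h-\bar h)^\top],\qquad p_j=\frac1N\Big(1-\bar h^\top\hat S^{-1}(h(Z_j)-\bar h)\Big).$$

These weights satisfy $\sum_jp_j=1$ and $\sum_jp_jh(Z_j)=0$. If $\hat S$ is singular or some weight is negative, we use $p_j=1/N$ instead. The estimated distribution $\hat\mu$ puts mass $p_j$ at $Z_j$.

We describe the regression step for a slightly more general recursion than (1). Given distributions $\nu_t$ and functions $c_t$ $(t=0,\dots,T-1)$, let

$$u_T=f_T,\qquad u_t=\max\{f_t,\;c_t+P_{\nu_t}u_{t+1}\}.\tag{2}$$

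Simulate $n$ independent paths $(\bar X_{t,i})_t$ starting at $x_0$, with independent increments $\bar X_{t+1,i}-\bar X_{t,i}\sim\nu_t$. Partition $\mathbb R^d$ into a grid of cubes of side $s_n=n^{-1/(2d+2)}$, and let $\mathcal F_n$ consist of the functions which are constant on each cube. Starting from $\hat u_{n,T}=f_T$, choose

$$\hat q_{n,t}\in\arg\min_{g\in\mathcal F_n}\sum_{i=1}^n\big|g(\bar X_{t,i})-c_t(\bar X_{t,i})-\hat u_{n,t+1}(\bar X_{t+1,i})\big|^2,\qquad \hat u_{n,t}=\max\{f_t,\hat q_{n,t}\}.$$

Our first estimate is $\hat V_{0,n}=\hat u_{n,0}(x_0)$ with $\nu_t=\hat\mu$ and $c_t=0$.

The second estimate $V^*$ uses a hedge. Fix a Schwartz probability density $\varphi$ whose Fourier transform vanishes outside the unit ball. For example, normalize the square of a real Schwartz function with spectrum in the ball of radius $1/2$. Write $\varphi_\ell(y)=\ell^{-d}\varphi(y/\ell)$ for $\ell>0$.

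If $N\le4T$, set $V^*=V(\hat\mu)$. Otherwise compute $\hat\mu$ from the first $\lceil N/2\rceil$ observations only. From the other observations form $T$ disjoint blocks of size $k=\lfloor N/(2T)\rfloor$, with empirical distributions $\nu_0,\dots,\nu_{T-1}$. Put

$$\Delta_t=\nabla\big(v_{t+1}^{\hat\mu}*\varphi_\ell\big),\qquad c_t(x)=-\Delta_t(x)\cdot\nu_t[h],$$

and let $V^*=u_0(x_0)$ be given by (2).

## 3 Main results

For $\Lambda\ge1$ and $0<b\le1/8$, let $\mathcal M(T,b,\Lambda)$ be the class of distributions of random vectors $Z$ such that

**(A1)** $\mathbf Eh(Z)=0$;

**(A2)** all eigenvalues of the covariance matrices of $Z$ and of $h(Z)$ are at least $1/(\Lambda T)$;

**(A3)** $\mathbf E\{|Z|^2e^{|Z|/b}\}\le\Lambda/T$.

Thus the variance over the lifetime of the option is of order one, and returns much larger than $b$ are rare. Discrete distributions are allowed. Throughout we write

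$$\varepsilon=b\sqrt{T/N}.$$

### 3.1 The reweighted empirical model

**Theorem 1.** *Let $f_0,\dots,f_T$ be Lipschitz continuous with constant $L$, let $\mu\in\mathcal M(T,b,\Lambda)$ and let $N\ge2$. Then*

$$\mathbf E\min\{L,|\hat V_{0,n}-V_0|\}\le C\,L\Big(\varepsilon\sqrt{\log N}+T\,n^{-1/(2d+2)}\Big),$$

*where $C$ depends only on $d$ and $\Lambda$. If $N\le4T$, the factor $\sqrt{\log N}$ can be omitted.*

The estimate does not use $b$, $\Lambda$ or $L$. The payoffs may be unbounded and may depend on $t$ in any way. The second term is the simulation error, which we have not tried to optimize.

### 3.2 The hedged estimate

**Theorem 2.** *There are constants $C_0$ and $C$, depending only on $d$ and $\Lambda$, such that under the assumptions of Theorem 1 the estimate $V^*$ with $\ell=C_0b$ satisfies*

$$\mathbf E\min\{L,|V^*-V_0|\}\le C\,L\,\varepsilon .$$

By Lemma 1 below, the corresponding regression estimate converges to $V^*$ in probability as $n\to\infty$. Here the hedge $\Delta_t$ is taken to be computed exactly, and we do not analyze the cost of doing so.

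The truncation at $L$ in both theorems is harmless. Indeed $|V_0-\max_tf_t(x_0)|\le L\,\mathbf E\max_t|X_t-x_0|\le CL$. After projecting the estimates onto this known interval, the bounds hold for the expected absolute error.

### 3.3 A lower bound

The order in Theorem 2 cannot be improved, even for a put option.

**Theorem 3.** *Let $x_0=0$ and $f_t(x)=(1-e^{x^{(1)}})^+$, so that $L=1$. There are $c>0$ and $\Lambda_0=\Lambda_0(d)$ such that for all $T$ and $N$, all $\Lambda\ge\Lambda_0$, all $b\in[1/(8\sqrt T),1/8]$ and every estimate $\tilde V$ based on $Z_1,\dots,Z_N$,*

$$\sup_{\mu\in\mathcal M(T,b,\Lambda)}\mathbf E\min\{1,|\tilde V-V(\mu)|\}\ge c\min\{1,\varepsilon\}.$$

By (4) below, the class is empty if $b$ is of smaller order than $T^{-1/2}$.

## 4 Application to Black-Scholes and Lévy models

**Returns of diffusive size.** Let $\xi$ be centered with nonsingular covariance matrix and $\mathbf Ee^{a|\xi|}<\infty$ for some $a>0$. Define

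$$Z^{(l)}=\xi^{(l)}/\sqrt T-\log\mathbf E\exp(\xi^{(l)}/\sqrt T)\qquad(l=1,\dots,d).$$

For normal $\xi$ this is the Black-Scholes model. The subtracted constant is $O(1/T)$, so (A3) holds with $b=2/(a\sqrt T)$. Multiplied by $T$, both covariance matrices in (A2) converge to that of $\xi$. Hence the assumptions hold for all $T\ge T_0$, where $T_0$ and $\Lambda$ depend only on $a$ and the distribution of $\xi$. Theorem 2 gives

$$\sup_{T\ge T_0}\mathbf E\min\{L,|V^*-V_0|\}\le \frac{2CL}{a\sqrt N}.$$

This is the rate at which the volatility can be estimated when $\xi$ is known to be normal.

The reweighting is essential. For $d=1$ and $f_t(x)=x+t$ we have $V(\nu)=x_0+T(1+m_\nu)^+$. So for standard normal $\xi$, the error of the unweighted estimate $V(\mu_N)$ is of order $\sqrt{T/N}$.

**The Merton model.** Let $Z$ be the increment over a time $1/T$ of a fixed risk-neutral jump diffusion with positive volatility, jump intensity $\lambda$ and normal jumps. The diffusion part yields (A2). Given $j$ jumps, the expectation of $Z^2e^{8|Z|}$ is $O(1/T)$ for $j=0$ and grows at most exponentially in $j$. The probability of $j$ jumps is at most $(\lambda/T)^j/j!$. So (A3) holds with $b=1/8$ and $\Lambda$ independent of $T$. The rate is now $(N/T)^{-1/2}$, where $N/T$ is the length of the observation period in units of the maturity.

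**Parametric estimates.** For any $\nu$, (1) implies $|V(\nu)-V(\mu)|\le LT\,W_1(\mu,\nu)$. Together with Lemma 1, this shows for fixed $T$ that the regression estimate of the price is consistent in both models along every sequence of parameters converging to the true ones.

## 5 Proofs

We assume $L=1$, which is no loss of generality. The letter $C$ denotes constants which depend only on $d$ and $\Lambda$ and may change from line to line. For vectors and matrices, $|\cdot|$ is the Euclidean norm. We write $v_t=v^\mu_t$, $a_t=v_t-P_\mu v_{t+1}\ge0$ and

$$\mathrm{Var}_\nu g(x)=\int|g(x+z)-P_\nu g(x)|^2\,\nu(dz).$$

By (1), every $v_t^\nu$ is $1$-Lipschitz.

### 5.1 Auxiliary lemmas

Let $\psi(z)=|z|^2(1+|z|/b)^{d+5}e^{2|z|}$. Then

$$|h(z)|^2\le\psi(z),\qquad|h(z)-z|\le\psi(z),\qquad|h(z)-z|^2\le b^2\psi(z).\tag{3}$$

Since $4|z|\le|z|/(2b)$, condition (A3) gives the first two inequalities in

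$$\mu[\psi]\le C_1/T,\qquad\mu[\psi^2]\le Cb^2/T,\qquad b^2T\ge1/C,\tag{4}$$

with $C_1=C_1(d,\Lambda)$. The third follows from $(\Lambda T)^{-2}\le\mu[\psi]^2\le\mu[\psi^2]$. In particular $1/N\le C\varepsilon^2$.

Put $\Gamma=\max\{4\Lambda,2(C_1+1)\}$ and $C_0=4\Gamma^2$. Call $\nu$ *regular* if its covariance matrix has no eigenvalue below $1/(\Gamma T)$ and $\nu[\psi]\le\Gamma/T$. The true distribution $\mu$ is regular.

**Lemma 1.** *In (2), let the $c_t$ be Lipschitz continuous. Put $L'=1+\sum_t\mathrm{Lip}(c_t)$ and $M^2=\sum_t\nu_t[|z|^2]+(\sum_t|m_{\nu_t}|)^2$. Then*

$$\mathbf E|\hat u_{n,0}(x_0)-u_0(x_0)|\le CL'(1+M^2)\,T\,s_n .$$

**Proof.** The functions $u_t$ and $q_t=c_t+P_{\nu_t}u_{t+1}$ are $L'$-Lipschitz. Equip $\mathbb R^n$ with the norm $|y|_n=(n^{-1}\sum_iy_i^2)^{1/2}$. The fit at date $t$ is the orthogonal projection $\Pi_t$ which averages over those $i$ for which the $\bar X_{t,i}$ lie in a common cube.

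Let $e_t$ be the norm of the vector $((\hat u_{n,t}-u_t)(\bar X_{t,i}))_i$, and let

$$\xi_i=u_{t+1}(\bar X_{t+1,i})-P_{\nu_t}u_{t+1}(\bar X_{t,i}).$$

Both $\Pi_t$ and the maximum with $f_t$ are nonexpansive, and $q_t$ varies by at most $L'\sqrt d\,s_n$ on a cube. Therefore

$$e_t\le e_{t+1}+|\Pi_t\xi|_n+L'\sqrt d\,s_n,\qquad e_T=0 .$$

Given the $\bar X_{t,i}$, the $\xi_i$ are independent and centered, with variances at most $L'^2M^2$. So $\mathbf E|\Pi_t\xi|_n^2$ is at most $L'^2M^2/n$ times the expected number of occupied cubes.

The ball of radius $1/s_n$ around $x_0$ meets at most $4^ds_n^{-2d}=4^dns_n^2$ cubes. By Markov's inequality, the expected number of points outside it is at most $nM^2s_n^2$. Hence $\mathbf E|\Pi_t\xi|_n\le L'M(4^d+M^2)^{1/2}s_n$. Summing over $t$ proves the lemma. □

**Lemma 2.** *Let $(U_t)_{t_0\le t\le T}$ be adapted to $(\mathcal A_t)$, with values in a Euclidean ball of radius $R$ around $0$. Let $d_t=\mathbf E\{U_{t+1}|\mathcal A_t\}-U_t$ be its drift. For every stopping time $\tau$ with values in $\{t_0,\dots,T\}$,*

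$$\mathbf E\sum_{t_0\le t<\tau}\mathrm{Var}(U_{t+1}|\mathcal A_t)\le R^2+2R\,\mathbf E\sum_{t_0\le t<\tau}|d_t|,$$

*where the variance of a vector is the sum of the variances of its components.*

**Proof.** We have

$$\mathbf E\{|U_{t+1}|^2|\mathcal A_t\}=\mathrm{Var}(U_{t+1}|\mathcal A_t)+|U_t+d_t|^2\ge\mathrm{Var}(U_{t+1}|\mathcal A_t)+|U_t|^2-2R|d_t|.$$

Multiply by $1_{\{t<\tau\}}$, take expectations and sum. □

Fix a real Schwartz function $\chi$ whose Fourier transform $\hat\chi(\omega)=\int e^{-i\omega\cdot y}\chi(y)\,dy$ equals $1$ for $|\omega|\le1$ and vanishes for $|\omega|\ge2$. With $\chi_\ell(y)=\ell^{-d}\chi(y/\ell)$ we have $\varphi_\ell*\chi_\ell=\varphi_\ell$. For a kernel $K$ and a function $F\ge0$ define

$$\|K\|_\ell=\int|K(y)|(1+|y|/\ell)\,dy,\qquad[F]=\sup_y\frac{F(y)}{1+|y|/\ell}.$$

The weight is submultiplicative, so

$$\big[\,|K|*F\,\big]\le\|K\|_\ell\,[F].\tag{5}$$

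The next lemma recovers a gradient from local variances. Some restriction to low frequencies is necessary, because a periodic function can have variance zero under a lattice distribution.

**Lemma 3.** *Let $\nu$ be regular and $\ell\ge C_0b$. There is a function $\theta\ge0$ with $\|\theta\|_\ell\le CT$ such that every bounded $g$ with $g=g*\chi_\ell$ satisfies*

$$|\nabla g|^2\le\theta*\mathrm{Var}_\nu g .$$

**Proof.** Write $m=m_\nu$ and

$$H(\omega)=\int(z-m)z^\top\int_0^1e^{is\omega\cdot z}\,ds\,\nu(dz).$$

Then $H(0)$ is the covariance matrix of $\nu$, and

$$\int(z-m)e^{i\omega\cdot z}\,\nu(dz)=H(\omega)\,i\omega .$$

For $0\le j\le d+2$, Hölder's inequality and regularity give

$$\nu[|z-m||z|^{1+j}]\le2\nu[|z|^{2+j}]\le2\Gamma b^j/T.$$

This bounds the partial derivatives of $H$ of order $j$. It also shows that for $|\omega|\le2/\ell$,

$$|H(\omega)-H(0)|\le|\omega|\Gamma b/T\le1/(2\Gamma T).$$

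On this ball $H$ is therefore invertible, and the derivatives of $H^{-1}$ of order $j\le d+2$ are bounded by $CT\ell^j$.

Let $\Theta$ be the inverse Fourier transform of $\hat\chi(\ell\omega)H(\omega)^{-1}$. Integration by parts gives $|\Theta(y)|\le CT\ell^{-d}(1+|y|/\ell)^{-d-2}$, and hence $\|\Theta\|_\ell\le CT$. Comparing Fourier transforms, we find

$$\nabla\chi_\ell(y)=\int\Theta(y+z)(z-m)\,\nu(dz).$$

Convolution with $g$ yields $\nabla g=\Theta*J$, where $J(x)=\int(z-m)g(x+z)\,\nu(dz)$. By the Cauchy-Schwarz inequality,

$$|J|^2\le(\Gamma/T)\,\mathrm{Var}_\nu g\qquad\text{and}\qquad|\nabla g|^2\le\|\Theta\|_\ell\,\big(|\Theta|*|J|^2\big).$$

So $\theta=C|\Theta|$ has the required properties. □

### 5.2 A general stability result

For $z\in\mathbb R^d$ define the matrix valued kernel

$$K_z(y)=zz^\top\int_0^1(1-s)\chi_\ell(y+sz)\,ds .$$

For regular $\pi$ and $\nu$ put $K=\int K_z\,(\nu-\pi)(dz)$ and

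$$D=T\|K\|_\ell,\qquad\delta=\delta(\pi,\nu)=\ell+T|m_\nu-m_\pi|+D^2/\ell .$$

Both $D$ and $\delta$ are symmetric in $\pi$ and $\nu$.

**Theorem 4.** *Let the payoffs be $1$-Lipschitz, let $\pi$ and $\nu$ be regular, and let $\ell\ge C_0b$. Then*

$$\max_t\sup_x|v_t^\nu(x)-v_t^\pi(x)|\le C\delta(\pi,\nu).$$

To prove this, we follow the smoothed value functions of one model along the paths of the other. Set

$$w_t=v_t^\pi*\varphi_\ell,\qquad\alpha_t=w_t-P_\pi w_{t+1},\qquad\zeta_t=P_\nu w_{t+1}-P_\pi w_{t+1}.$$

Then $|w_t-v^\pi_t|\le C\ell$ and $|\nabla w_t|\le1$, and $\alpha_t\ge0$ because $\varphi\ge0$. These three functions and their derivatives are unchanged by convolution with $\chi_\ell$.

Let $Y$ be a random walk with increment distribution $\nu$ and $Y_{t_0}=x$. Let $\tau$ be a stopping time with values in $\{t_0,\dots,T\}$. With sums over $t_0\le t<\tau$, define for $y\in\mathbb R^d$

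$$A(y)=\mathbf E\sum\alpha_t(Y_t+y),\qquad B(y)=\mathbf E\sum|\zeta_t(Y_t+y)|,\qquad G(y)=\mathbf E\sum|\nabla^2w_{t+1}(Y_t+y)|^2 .$$

**Lemma 4.** *Under the assumptions of Theorem 4,*

$$B(0)\le\tfrac12A(0)+C\delta,\tag{6}$$

$$[G]\le CT\,(A(0)+\delta)/\ell,\tag{7}$$

$$B(0)\le T|m_\nu-m_\pi|+CD\sqrt{(A(0)+\delta)/\ell}.\tag{8}$$

**Proof.** The $\zeta_t$ are bounded and the $\alpha_t$ grow at most linearly, so $[A]$ and $[B]$ are finite.

*In the first step* we compare different shifts $y$. By optional stopping,

$$\mathbf Ew_\tau(Y_\tau+y)-w_{t_0}(x+y)=\mathbf E\sum\zeta_t(Y_t+y)-A(y).\tag{9}$$

The left-hand side is $2$-Lipschitz in $y$. Hence $A(y)\le A(0)+2|y|+B(y)+B(0)$, and so

$$[A]\le A(0)+2\ell+2[B].\tag{10}$$

*In the second step* we bound $G$. The process $\nabla w_t(Y_t+y)$ is bounded by $1$. Its drift is the value at $Y_t+y$ of

$$\nabla(\zeta_t-\alpha_t)=(\zeta_t-\alpha_t)*\nabla\chi_\ell .$$

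Lemma 2 gives

$$W(y):=\mathbf E\sum(\mathrm{Var}_\nu\nabla w_{t+1})(Y_t+y)\le1+2\big(|\nabla\chi_\ell|*(A+B)\big)(y).$$

Lemma 3, applied to each partial derivative of $w_{t+1}$, gives $G\le\theta*W$. Since $\|\nabla\chi_\ell\|_\ell\le C/\ell$, we conclude from (5) and (10) that

$$[G]\le CT\,(\ell+A(0)+[B])/\ell.\tag{11}$$

*In the third step* we bound $B$ in terms of $G$. Taylor's formula and $\nabla^2w_{t+1}=\nabla^2w_{t+1}*\chi_\ell$ show that for all $x'$ and $z$,

$$w_{t+1}(x'+z)-w_{t+1}(x')-\nabla w_{t+1}(x')\cdot z=\int\big\langle\nabla^2w_{t+1}(x'-y),K_z(y)\big\rangle\,dy .$$

Integration with respect to $\nu-\pi$ yields

$$|\zeta_t|\le|m_\nu-m_\pi|+|K|*|\nabla^2w_{t+1}|.$$

By the Cauchy-Schwarz inequality, $\mathbf E\sum|\nabla^2w_{t+1}(Y_t+y)|\le\sqrt{TG(y)}$. Using (5) and (11) we obtain

$$[B]\le T|m_\nu-m_\pi|+\|K\|_\ell\sqrt{T[G]}\le T|m_\nu-m_\pi|+CD\sqrt{(\ell+A(0)+[B])/\ell}.\tag{12}$$

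The last term is at most $\frac13(\ell+A(0)+[B])+CD^2/\ell$. Therefore $[B]\le\frac12A(0)+C\delta$, which implies (6). Inserting this bound into (11) and (12) gives (7) and (8). □

**Proof of Theorem 4.** Let $\tau$ be optimal for the walk $Y$. By $f_t\le v_t^\pi$, (9) and (6),

$$v_{t_0}^\nu(x)=\mathbf Ef_\tau(Y_\tau)\le\mathbf Ew_\tau(Y_\tau)+C\ell\le w_{t_0}(x)+B(0)-A(0)+C\ell\le v^\pi_{t_0}(x)+C\delta .$$

Exchanging $\pi$ and $\nu$ completes the proof. □

### 5.3 Proof of Theorem 1

We may assume $\varepsilon\le1$. Put $\eta^2=N^{-1}\sum_j(Np_j-1)^2$.

**Lemma 5.** *There is an event $\Omega_0$ with $\mathbf P(\Omega_0^c)\le C\varepsilon$ on which $\hat\mu$ is regular, $\hat\mu[h]=0$ and $\frac12\mu_N\le\hat\mu\le\frac32\mu_N$. For every fixed $\ell\ge b$, with $D$ formed from $\mu$ and $\hat\mu$,*

$$\mathbf E\{1_{\Omega_0}\eta^2\}\le C/N,\qquad\mathbf E\big\{1_{\Omega_0}\big(D^2+T^2|m_{\hat\mu}-m_\mu|^2\big)\big\}\le C\varepsilon^2 .$$

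**Proof.** Let $\vartheta=b\varepsilon^{-3/4}$, and let $\Omega_0$ be the event that

1. $\mu_N[\psi]\le(C_1+1)/T$;
2. the empirical covariance matrices of the $Z_j$ and of the $h(Z_j)$ have no eigenvalue below $1/(2\Lambda T)$;
3. $\max_j|h(Z_j)|\le\vartheta$ and $|\bar h|\le1/(8\Lambda T\vartheta)$.

By (3) and (4), $\mu_N[\psi]$ and the empirical second moments of $z$ and $h$ have variances at most $C\varepsilon^2/T^2$. The empirical first moments have variances at most $C/(TN)\le C\varepsilon^2/T$ and expectations bounded by $C/\sqrt T$. By Chebyshev's inequality, conditions 1 and 2 fail with probability at most $C\varepsilon^2$.

Furthermore

$$\mathbf E|\bar h|^4\le C\big(\mu[|h|^2]^2/N^2+\mu[|h|^4]/N^3\big)\le C/(TN)^2 .$$

So condition 3 fails with probability at most

$$\frac{CNb^2}{T\vartheta^4}+\frac{CT^2\vartheta^4}{N^2}\le C\varepsilon .$$

On $\Omega_0$ the weights defined through $\hat S^{-1}$ satisfy $|Np_j-1|\le2\Lambda T\,|\bar h|\cdot2\vartheta\le1/2$. The inequality $\hat\mu\ge\mu_N/2$ implies that each variance under $\hat\mu$ is at least half of that under $\mu_N$. The stated properties of $\hat\mu$ follow. Also $\eta^2=\bar h^\top\hat S^{-1}\bar h\le2\Lambda T|\bar h|^2$ on $\Omega_0$, which gives the bound on $\eta$.

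Let $g$ take values in a separable Hilbert space and satisfy $\|g\|^2\le Cb^2\psi$. Then

$$\|\hat\mu[g]-\mu[g]\|\le\|\mu_N[g]-\mu[g]\|+\eta\,\mu_N[\|g\|^2]^{1/2}.$$

The second moment of the right-hand side on $\Omega_0$ is at most $Cb^2/(TN)=C\varepsilon^2/T^2$.

For $g(z)=z-h(z)$ this bounds $m_{\hat\mu}-m_\mu$. To bound $D$, take $g(z)=K_z$ with the Hilbert norm given by

$$\|K\|^2=\ell^d\int|K(y)|^2(1+|y|/\ell)^{d+3}\,dy .$$

We have $\|K\|_\ell\le C\|K\|$ by the Cauchy-Schwarz inequality, and $\|K_z\|^2\le C|z|^4(1+|z|/\ell)^{d+3}\le Cb^2\psi(z)$. □

On $\Omega_0$ both $\hat\mu[|z|^2]$ and $|m_{\hat\mu}|=|\hat\mu[z-h]|$ are at most $\Gamma/T$. So Lemma 1, applied conditionally on the observations, bounds the expectation of $|\hat V_{0,n}-V(\hat\mu)|$ on $\Omega_0$ by $CTs_n$. The complement of $\Omega_0$ contributes at most $C\varepsilon$ to the truncated error. It remains to bound $|V(\hat\mu)-V_0|$ on $\Omega_0$.

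*The case $N\le4T$.* Here $b\le2\varepsilon$, so we may use $\ell=2C_0\varepsilon$. Theorem 4 and Lemma 5 give

$$\mathbf E\{1_{\Omega_0}|V(\hat\mu)-V_0|\}\le C\varepsilon.\tag{13}$$

*The case $N>4T$.* Take $\ell=C_0b$, and use the notation of Section 5.2 with $\pi=\mu$, $\nu=\hat\mu$, $t_0=0$ and $x=x_0$. The smoothing error $\ell$ may now be much larger than $\varepsilon$, so we also have to follow the remainder $r_t=v_t-w_t$. It is nonrandom, $2$-Lipschitz and bounded by $C\ell$. Put

$$\zeta'_t=P_{\hat\mu}r_{t+1}-P_\mu r_{t+1}.$$

We use Theorem 4 in Maurer and Pontil (2009). It states that for $N\ge2$ i.i.d. variables in $[0,1]$ with unbiased sample variance $\hat\sigma^2$, with probability at least $1-p$ the expectation exceeds the sample mean by at most

$$\sqrt{2\hat\sigma^2\log(2/p)/N}+7\log(2/p)/(3(N-1)).$$

On $\Omega_0$ we have $\max_j|Z_j|^2\le N\mu_N[\psi]\le CN/T$, so $Y$ stays in the ball of radius $CN$ around $x_0$. By (4), this ball has an $(\ell/N)$-net with at most $CN^{3d}$ points. Apply the quoted inequality, after rescaling, to $\pm r_{t+1}(x'+Z_j)$ for all $t$ and all $x'$ in the net. Means and standard deviations are $2$-Lipschitz in $x'$. Hence there is an event $\Omega_1$ with $\mathbf P(\Omega_1^c)\le1/N\le C\varepsilon$ on which, throughout the ball and for all $t$,

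$$|P_{\mu_N}r_{t+1}-P_\mu r_{t+1}|\le C\sqrt{\frac{\log N}N\,\mathrm{Var}_{\mu_N}r_{t+1}}+C\ell\,\frac{\log N}N .$$

Moreover $|P_{\hat\mu}r_{t+1}-P_{\mu_N}r_{t+1}|\le\eta\,(\mathrm{Var}_{\mu_N}r_{t+1})^{1/2}$. With $\kappa=C(\eta+\sqrt{\log N/N})$ we therefore have, on $\Omega_0\cap\Omega_1$ and in the ball,

$$|\zeta_t'|\le\kappa\,(\mathrm{Var}_{\hat\mu}r_{t+1})^{1/2}+\kappa^2\ell.\tag{14}$$

Fix observations in $\Omega_0\cap\Omega_1$, and put $\gamma=D+T|m_{\hat\mu}-m_\mu|+\ell\kappa\sqrt T$. We claim that

$$|V(\hat\mu)-V_0|\le C(\gamma+D^2/\ell).\tag{15}$$

If $\gamma>\ell$, this follows from Theorem 4. So let $\gamma\le\ell$, in which case $\delta\le3\ell$. For a stopping time $\tau$ of $Y$ put

$$\bar A=\mathbf E\sum_{t<\tau}a_t(Y_t),\qquad B'=\mathbf E\sum_{t<\tau}|\zeta_t'(Y_t)|,$$

where the expectations refer to $Y$ only.

The process $r_t(Y_t)$ is bounded by $C\ell$ and has drift $(\zeta_t'-a_t+\alpha_t)(Y_t)$. Optional stopping and then Lemma 2 give

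$$A(0)\le C\ell+\bar A+B',\qquad\mathbf E\sum_{t<\tau}(\mathrm{Var}_{\hat\mu}r_{t+1})(Y_t)\le C\ell(\ell+\bar A+B').$$

Insert the first inequality into (8), and combine the second with (14) and the Cauchy-Schwarz inequality. Since $\kappa\sqrt T\le\gamma/\ell\le1$, the sum $\bar B=B(0)+B'$ satisfies

$$\bar B\le C\gamma\Big(1+\sqrt{(\bar A+\bar B)/\ell}\Big)\le C\gamma+C\gamma^2/\ell+\tfrac12(\bar A+\bar B).$$

Thus $\bar B\le\bar A+C\gamma$.

The drift of $v_t(Y_t)$ is $(\zeta_t+\zeta'_t-a_t)(Y_t)$, so

$$|\mathbf Ev_\tau(Y_\tau)-V_0+\bar A|\le\bar B\le\bar A+C\gamma .$$

As $f_t\le v_t$ and $\tau$ is arbitrary, this gives $V(\hat\mu)\le V_0+C\gamma$. For $\tau=\min\{t:v_t(Y_t)=f_t(Y_t)\}$ we have $\bar A=0$, and hence $V(\hat\mu)\ge\mathbf Ev_\tau(Y_\tau)\ge V_0-C\gamma$. This proves (15).

By Lemma 5, the expectation of the right-hand side of (15) on $\Omega_0$ is at most $C(\varepsilon\sqrt{\log N}+\varepsilon^2/b)$. Since $\varepsilon\le b$ in the present case, the theorem follows. □

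### 5.4 Proof of Theorem 2

For $N\le4T$ the assertion follows from (13) and Lemma 5. So let $N>4T$ and $\ell=C_0b$. We first show that the hedge of a nearby model works well in the true one.

**Lemma 6.** *Let $\nu$ be regular, $\delta=\delta(\mu,\nu)$, $\Delta_t=\nabla(v^\nu_{t+1}*\varphi_\ell)$ and*

$$R_t(x,z)=v_{t+1}(x+z)-P_\mu v_{t+1}(x)-\Delta_t(x)\cdot h(z).$$

*Let $X$ be a random walk with increment distribution $\mu$, started at any date $t_0$ and any point. Let $\tau$ be a stopping time with values in $\{t_0,\dots,T\}$, and put $\bar A=\mathbf E\sum_{t_0\le t<\tau}a_t(X_t)$. Then for $p\in\{2,4\}$,*

$$\mathbf E\sum_{t_0\le t<\tau}\mu\big[|R_t(X_t,\cdot)|^p\big]\le C\delta^{p-1}(\delta+\bar A).$$

**Proof.** Apply Section 5.2 with the value functions of $\nu$ and the walk $X$. Thus $w_t=v_t^\nu*\varphi_\ell$, $\alpha_t=w_t-P_\nu w_{t+1}$ and $\zeta_t=P_\mu w_{t+1}-P_\nu w_{t+1}$.

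By Theorem 4, $r_t=v_t-w_t$ is bounded by $C\delta$. The drift of $r_t(X_t)$ is $(\alpha_t-a_t-\zeta_t)(X_t)$, so optional stopping gives $A(0)\le C\delta+\bar A+B(0)$. With (6) and (7) we obtain

$$A(0)+B(0)\le C(\delta+\bar A),\qquad[G]\le CT(\delta+\bar A)/\ell.\tag{16}$$

By (A1), $R_t(x,\cdot)$ has mean zero under $\mu$. It is therefore the sum of the centered versions of the following three functions of $z$:

$$r_{t+1}(x+z),\qquad w_{t+1}(x+z)-w_{t+1}(x)-\Delta_t(x)\cdot z,\qquad\Delta_t(x)\cdot(z-h(z)).$$

Centering increases a $p$-th moment by at most the factor $2^p$. We treat the three terms separately.

By Lemma 2 and (16), the variances of the first term have expected sum at most $C\delta(\delta+\bar A)$. The term is bounded by $C\delta$, which gives the required bound for $p=4$ as well.

The second term is bounded by $2|z|$, and its square is at most $|z|^4\int_0^1|\nabla^2w_{t+1}(x+sz)|^2ds$. Its contribution is therefore at most

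$$C[G]\,\mu\big[|z|^{p+2}(1+|z|/\ell)\big]\le C[G]\,b^p\mu[\psi]\le Cb^p(\delta+\bar A)/\ell .$$

The third term contributes at most $CT\mu[|z-h|^p]\le Cb^p$, by (3) and (4). Since $b\le\ell\le\delta$, the lemma follows. □

Let $\Omega_0$ be the event of Lemma 5 for the first half of the sample, and let $\delta=\delta(\mu,\hat\mu)$. Since $\varepsilon\le b$,

$$\mathbf P(\Omega_0^c)\le C\varepsilon,\qquad\mathbf E\{1_{\Omega_0}\delta\}\le C(b+\varepsilon+\varepsilon^2/b)\le Cb.\tag{17}$$

We now condition on a first half in $\Omega_0$ and use Lemma 6 with $\nu=\hat\mu$.

Construct a path $X$ from $x_0$ by choosing $X_{t+1}-X_t$ uniformly from block $t$, with independent choices at different dates. Given the blocks, its increments are independent with distributions $\nu_t$. Without conditioning on the blocks, it is a random walk with increment distribution $\mu$. Put

$$\xi_t=\nu_t[R_t(X_t,\cdot)],\qquad S_t=\sum_{j<t}\xi_j,\qquad I_t=\sum_{j<t}a_j(X_j).$$

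Let $\mathbf E^*$ denote expectation given the blocks. We have

$$c_t(X_t)+P_{\nu_t}v_{t+1}(X_t)=v_t(X_t)+\xi_t-a_t(X_t).$$

Hence, given the blocks, every stopping time $\tau$ of $X$ satisfies

$$\mathbf E^*\Big\{v_\tau(X_\tau)+\sum_{t<\tau}c_t(X_t)\Big\}=V_0+\mathbf E^*\{S_\tau-I_\tau\}.$$

The estimate $V^*$ is the supremum over $\tau$ of the left-hand side with $f_\tau$ in place of $v_\tau$. With $\tau^*=\min\{t:v_t(X_t)=f_t(X_t)\}$, for which $I_{\tau^*}=0$, it follows that

$$\mathbf E^*S_{\tau^*}\le V^*-V_0\le\mathbf E^*\max_t(S_t-I_t).\tag{18}$$

Block $t$ is independent of the earlier blocks and choices. So $S$ is a martingale for the filtration they generate. With $\sigma_t^2=\mu[R_t(X_t,\cdot)^2]$, the increment $\xi_t$ has conditional variance $\sigma_t^2/k$. Its conditional fourth moment is at most $3\sigma_t^4/k^2+\mu[R_t(X_t,\cdot)^4]/k^3$.

For $u\ge\delta$ let $\tau_u=\max\{t\le T:I_t\le u\}$. This is a stopping time of $X$, because $I$ is nondecreasing and $I_{t+1}$ is determined by $X_0,\dots,X_t$. Apply Lemma 6 to the walk restarted at $(t,X_t)$. It shows that the conditional expectation of $\sum_{t\le j<\tau_u}\sigma_j^2$ given $X_0,\dots,X_t$ is at most $C\delta u$. Consequently

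$$\mathbf E\Big(\sum_{t<\tau_u}\sigma_t^2\Big)^2\le2\,\mathbf E\sum_{t<\tau_u}\sigma_t^2\sum_{t\le j<\tau_u}\sigma_j^2\le C\delta^2u^2 .$$

Next we use Burkholder's inequality (Theorem 2.11 in Hall and Heyde (1980)). For a martingale starting at zero, it bounds the fourth moment of the maximum by an absolute constant times the sum of two terms: the second moment of the summed conditional variances, and the summed fourth moments of the increments. For $\bar S_u=\max_{t\le\tau_u}|S_t|$ this gives, using Lemma 6 with $p=4$,

$$\mathbf E\bar S_u^4\le C\big(\delta^2u^2/k^2+\delta^3u/k^3\big)\le C\delta^2u^2/k^2 .$$

If $I_t\le\delta$, then $|S_t|\le\bar S_\delta$. This applies in particular to $t=\tau^*$. If $2^j\delta<I_t\le2^{j+1}\delta$ with $j\ge0$, then

$$S_t-I_t\le(\bar S_{2^{j+1}\delta}-2^j\delta)^+\le\bar S_{2^{j+1}\delta}^4/(2^j\delta)^3 .$$

So (18) yields

$$\mathbf E|V^*-V_0|\le\mathbf E\bar S_\delta+\sum_{j\ge0}\frac{\mathbf E\bar S^4_{2^{j+1}\delta}}{(2^j\delta)^3}\le\frac{C\delta}{\sqrt k}+\frac{C\delta}{k^2}\sum_{j\ge0}2^{-j}\le\frac{C\delta}{\sqrt k}.$$

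Finally we average over the first half of the sample. The assertion follows from (17) and $k\ge N/(4T)$. □

### 5.5 Proof of Theorem 3

We use Le Cam's two-point method. Let $\beta=8b\in[T^{-1/2},1]$ and $\lambda\in[1,2]$. Let $J$ be Poisson distributed with mean $\lambda/(\beta^2T)\le2$, and let $\xi$ be standard normal and independent of $J$. Put

$$s=1/T+\beta^2J,\qquad Z^{(1)}=\sqrt s\,\xi-s/2 .$$

Let the other coordinates be independent of $Z^{(1)}$ and of each other, and normal with mean $-1/(2T)$ and variance $1/T$. Denote the distribution of $Z$ by $\mu_\lambda$.

Condition (A1) holds. The covariance matrices in (A2) are diagonal with entries at least $1/T$. Since $s\le\beta^2(1+J)\le1+J$,

$$|Z^{(1)}|\le\sqrt s\,\big(|\xi|+\sqrt{1+J}\big),\qquad|Z^{(1)}|/b\le8\sqrt{1+J}\,\big(|\xi|+\sqrt{1+J}\big).$$

Hence, for an absolute constant $a>1$,

$$\mathbf E\big\{(1+|Z^{(1)}|^2/s)\,e^{|Z^{(1)}|/b}\,\big|\,J\big\}\le a^{1+J}.$$

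Both $\mathbf Ea^{1+J}$ and $T\,\mathbf E\{s\,a^{1+J}\}$ are bounded by absolute constants. The other coordinates satisfy the same bounds with $J=0$. By independence, (A3) holds with some $\Lambda_0(d)$.

The payoff is a convex function of a martingale, so it is optimal to stop at $T$. Let $\Phi$ be the standard normal distribution function and $g(y)=2\Phi(\sqrt y/2)-1$. Conditioning on the total number $J'$ of jumps, which is Poisson with mean $\lambda/\beta^2$, gives

$$V(\mu_\lambda)=\mathbf Eg(1+\beta^2J').$$

By Markov's inequality $\mathbf P\{\beta^2J'\le4\}\ge1/2$. Therefore

$$\frac d{d\lambda}V(\mu_\lambda)=\beta^{-2}\,\mathbf E\big\{g(1+\beta^2(J'+1))-g(1+\beta^2J')\big\}\ge\frac12\min_{1\le y\le6}g'(y)=:c_1>0 .$$

Take $\lambda=1+\min\{1,\varepsilon\}$. Then $V(\mu_\lambda)$ and $V(\mu_1)$ lie in $[0,1]$ and differ by at least $c_1\min\{1,\varepsilon\}$.

The Kullback-Leibler divergence of the sample under $\mu_\lambda$ from the sample under $\mu_1$ does not exceed that of the underlying Poisson variables. The latter is at most $N(\lambda-1)^2/(\beta^2T)\le1/64$. By Pinsker's inequality, the minimum of the two sample densities has integral at least $1/2$.

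For every value of $\tilde V$, the two truncated losses add up to at least $|V(\mu_\lambda)-V(\mu_1)|$. Hence the two risks add up to at least $c_1\min\{1,\varepsilon\}/2$, and the theorem holds with $c=c_1/4$. □
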